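# The independence process in conditional quantile location-scale models: a short proof by counting points in rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birke, Neumeyer and Volgushev (2017) obtained an asymptotic expansion and a Gaussian limit for the empirical independence process of covariates and residuals in a nonparametric quantile location-scale model. A short, self-contained proof of their theorem is given, for the same estimators and uniformly over the whole index set. The expansion follows from two applications of Bernstein's inequality together with deterministic arguments. Neither smooth surrogates for the estimators nor entropy bounds for classes of smooth functions are needed. The proof also works under weaker conditions on the bandwidths.

## 1 Introduction

Since the work of Koenker and Bassett (1978), conditional quantiles have been a standard means of describing how a response $Y$ depends on a covariate $X$. In a location-scale model $Y=q(X)+s(X)\varepsilon$, with $\varepsilon$ independent of $X$, all quantile curves are determined by two functions and one error distribution. Such a model can be checked by applying the independence process of Hoeffding (1948) and Blum et al. (1961) to covariates and residuals.

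Einmahl and Van Keilegom (2008) did this for a class of location and scale functionals that excludes quantiles. The quantile case is the main result, Theorem 3.1, of Birke, Neumeyer and Volgushev (2017), abbreviated BNV in what follows. The aim of this paper is a simpler proof of that theorem.

The only earlier proof known to us is the original one. It proceeds in four stages:

- linearized versions of the estimators of $q$ and $s$ are constructed, and their first two derivatives are shown to converge uniformly;
- the residual process is shown to be unaffected by the linearization;
- a Donsker theorem of Akritas and Van Keilegom (2001), for indicators indexed by smooth functions, is applied;
- integrals of the linearized estimators are expanded.

This draws on nine supplementary lemmas, several of which also serve the bootstrap. Two of them, on the inversion functional and on bracketing bounds, are taken from Volgushev et al. (2013).

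Our proof rests on the following observation. Let $h$ be the bandwidth and $r=(\log n/(nh))^{1/2}$ the uniform rate of the estimators. On a covariate cell of length $hr^{1/3}$, the estimation errors are constant up to $o(n^{-1/2})$. Within a cell, the effect of replacing errors by residuals is therefore enclosed between two counts of observations in thin *rectangles*. Bernstein's inequality controls all rectangles at once, so it does not matter that they depend on the data. The resulting remainders are small enough to be added over the cells in absolute value.

The same argument handles the residuals inside the scale estimator. The quantile inversion is treated by comparing sublevel sets, without differentiating the inversion functional.

Several ingredients are classical. Bounding empirical increments by Bernstein's inequality on a grid, and deducing a quantile representation, goes back to Bahadur (1966); see Stute (1984) for increments over rectangles. Monotone bounds for indicators of residuals are a standard device in parametric models [see Koul (2002)]. The description of quantiles through sublevel sets underlies Dette and Volgushev (2008) and Chernozhukov et al. (2010), and the basic properties of local polynomial weights are in Tsybakov (2009). The division of the residual process into an empirical part and a drift is that of Akritas and Van Keilegom (2001) and BNV.

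Uniform Bahadur representations for other local quantile estimators are given by Kong et al. (2010), Guerre and Sabbah (2012) and Zhao et al. (2014). The last paper also treats a median absolute deviation, but centres all observations in a window at one fitted value, partly to avoid the difficulty met here (see its Remark 4.1). None of these representations is used below.

Section 2 contains the model, the estimators and the assumptions. The theorem is stated in Section 3, and Section 4 concludes. The proof is in Appendix A and its lemmas are in Appendix B.

## 2 Model, estimators and assumptions

Fix $\tau\in(0,1)$. We observe i.i.d. pairs $(X_i,Y_i)$ with

$$Y_i=q_\tau(X_i)+s(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\varepsilon_i$ is independent of $X_i$, $F_\varepsilon(0)=\tau$ and $F_{|\varepsilon|}(1)=1/2$. Put $e_i=s(X_i)\varepsilon_i$. For a variable $Z$, we write $F_Z(\cdot|x)$ and $f_Z(\cdot|x)$ for its distribution function and density given $X=x$.

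The estimators are those of Section 2 in BNV. With $U(v)=(1,v,\dots,v^p)^t$, the local polynomial weights of order $p\ge2$ are $W_j(x)=w(x,X_j)$, where

$$w(x,z)=\frac1{nh_n}U(0)^tM_n(x)^{-1}(KU)\Big(\frac{x-z}{h_n}\Big),\qquad M_n(x)=\frac1{nh_n}\sum_{j=1}^n(KUU^t)\Big(\frac{x-X_j}{h_n}\Big). \tag{2.2}$$

For a distribution function $G$, let $G\{\cdot\}$ denote the associated measure. A measurable function $F$, which need not be monotone, is inverted at level $\alpha$ by

$$
\begin{aligned}
Q_{G,\alpha}(F)&=G^{-1}\Big(\frac1{b_n}\int_0^1\!\int_{-\infty}^{\alpha}\kappa\Big(\frac{F(G^{-1}(u))-v}{b_n}\Big)dv\,du\Big)\\
&=G^{-1}\Big(\int G\{y:F(y)\le\alpha+b_nv\}\,\kappa(v)\,dv\Big).
\end{aligned}\tag{2.3}
$$

The second form follows by substitution and Fubini's theorem. Location and scale are estimated by

$$\hat q_\tau(x)=Q_{G,\tau}(\hat F_Y(\cdot|x)),\qquad \hat F_Y(y|x)=\sum_jW_j(x)\,\Omega\Big(\frac{y-Y_j}{d_n}\Big),$$

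$$\hat s(x)=Q_{G_s,1/2}(\hat F_{|e|}(\cdot|x)),\qquad \hat F_{|e|}(y|x)=\sum_jW_j(x)\,I\{|Y_j-\hat q_\tau(X_j)|\le y\}.$$

The functions entering these definitions are subject to the following conditions.

- **(K1)** $K$ is a twice continuously differentiable density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **(K2)** $\Omega(y)=\int_{-\infty}^y\omega(v)\,dv$, where $\omega$ is bounded, vanishes outside $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,p_\omega-1$.
- **(K3)** $\kappa$ is a symmetric density with finite second moment.
- **(K4)** $G$ and $G_s$ are strictly increasing distribution functions. They are twice continuously differentiable with positive derivative near $q_\tau([0,1])$ and $s([0,1])$, respectively.

For the distribution of the data we require the following.

- **(A1)** $X_1$ takes values in $[0,1]$, where its density $f_X$ is Lipschitz and bounded away from zero.
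- **(A2)** $0<\inf s\le\sup s<\infty$.
- **(A3)** For some $m\ge3$, the functions $F_Y(y|x)$ and $F_e(y|x)$ have bounded continuous partial derivatives up to total order $m$ on $\mathbb R\times[0,1]$.
- **(A4)** $f_\varepsilon$ is positive and continuously differentiable, and $yf_\varepsilon(y)$ and $y^2f_\varepsilon'(y)$ are bounded.

The condition on the bandwidths is

- **(BW)** $\;nh_n^4/(\log n)^4\to\infty\;$ and $\;h_n^{(p+1)\wedge m}+d_n^{\,p_\omega\wedge m}+b_n^2=o(n^{-1/2})$.

**Remark 2.1** These conditions cover the setting of BNV, whose smoothness index $d$ is our $m$. The second part of (BW) is theirs. In place of the first part they require

$$nh_n(h_n\wedge d_n)^4/\log n\to\infty\qquad\text{and}\qquad nh_n^2b_n^2/\log n\to\infty.$$

This gives $h_n\ge n^{-1/5}$ for large $n$, and hence our condition. We need no lower bounds on $d_n$ and $b_n$, no derivatives of $\omega$ and $\kappa$, and no counterpart of their tail condition (A5). ∎

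**Remark 2.2** BNV work with a kernel $\kappa$ supported on $[-1,1]$, which satisfies (K3). The support condition is missing from their list of assumptions, but it is a hypothesis of their Lemma C.6 and is built into their linearized estimators. Some condition of this kind has to be part of the statement: Remark B.6 shows that the theorem is false for the Cauchy density. ∎

## 3 The independence process and its asymptotic expansion

Define the residuals $\hat\varepsilon_i=(Y_i-\hat q_\tau(X_i))/\hat s(X_i)$. For $t\in[2h_n,1-2h_n]$ let

$$\mathcal N_t=\{i:2h_n<X_i\le t\},\qquad N=|\mathcal N_{1-2h_n}|,\qquad \hat F_{X,\varepsilon,n}(t,y)=\frac1N\sum_{i\in\mathcal N_t}I\{\hat\varepsilon_i\le y\}.$$

The independence process is

$$S_n(t,y)=\sqrt n\Big(\hat F_{X,\varepsilon,n}(t,y)-\hat F_{X,\varepsilon,n}(1-2h_n,y)\,\hat F_{X,\varepsilon,n}(t,\infty)\Big)$$

for these $t$, and $S_n(t,y)=0$ for the remaining $t\in[0,1]$. With $\gamma=f_\varepsilon(1)-f_\varepsilon(-1)$ and $f_{|\varepsilon|}(1)=f_\varepsilon(1)+f_\varepsilon(-1)$, put

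$$\phi(y)=\frac{f_\varepsilon(y)}{f_\varepsilon(0)}\Big(1-\frac{\gamma y}{f_{|\varepsilon|}(1)}\Big),\qquad \psi(y)=\frac{yf_\varepsilon(y)}{f_{|\varepsilon|}(1)},$$

$$g(\varepsilon,y)=I\{\varepsilon\le y\}-F_\varepsilon(y)-\phi(y)\big(I\{\varepsilon\le0\}-\tau\big)-\psi(y)\big(I\{|\varepsilon|\le1\}-\tfrac12\big).$$

**Theorem 3.1** *Assume (2.1), (K1)–(K4), (A1)–(A4) and (BW). Then, uniformly in $t\in[0,1]$ and $y\in\mathbb R$,*

$$S_n(t,y)=\frac1{\sqrt n}\sum_{i=1}^ng(\varepsilon_i,y)\big(I\{X_i\le t\}-F_X(t)\big)+o_P(1). \tag{3.1}$$

*Moreover, $S_n$ has a centered Gaussian weak limit $S$ in $\ell^\infty([0,1]\times\mathbb R)$, and*

$$\operatorname{Cov}(S(t,y),S(t',z))=\big(F_X(t\wedge t')-F_X(t)F_X(t')\big)\,E[g(\varepsilon_1,y)g(\varepsilon_1,z)].$$

Appendix A contains the proof.

**Remark 3.2** The covariances of $I\{\varepsilon_1\le y\}$ with $I\{\varepsilon_1\le0\}$ and with $I\{|\varepsilon_1|\le1\}$ are

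$$c_0(y)=F_\varepsilon(y\wedge0)-\tau F_\varepsilon(y),\qquad c_1(y)=(F_\varepsilon(y\wedge1)-F_\varepsilon(-1))I\{y>-1\}-\tfrac12F_\varepsilon(y).$$

Multiplying out gives the formula displayed by BNV:

$$
\begin{aligned}
E[g(\varepsilon_1,y)g(\varepsilon_1,z)]={}&F_\varepsilon(y\wedge z)-F_\varepsilon(y)F_\varepsilon(z)+\tau(1-\tau)\phi(y)\phi(z)+\tfrac14\psi(y)\psi(z)\\
&-\phi(y)c_0(z)-\phi(z)c_0(y)-\psi(y)c_1(z)-\psi(z)c_1(y)\\
&+(\phi(y)\psi(z)+\phi(z)\psi(y))\,c_1(0).\qquad\blacksquare
\end{aligned}
$$

## 4 Conclusion

Only three properties of the estimation errors of location and scale enter the expansion. They are uniformly small, they are nearly constant on short cells, and their partial sums over the design are asymptotically linear. All three follow from Bernstein's inequality once the quantile inversion is handled by monotonicity. The bootstrap results and the monotonicity test of BNV have not been considered here.

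## Appendix A. Proof of the weak convergence result

We use two results from the literature.

- *Bernstein's inequality* [Boucheron et al. (2013), Section 2.8]. Let $\zeta_j$ be independent and centered, with $|\zeta_j|\le M$ and $\sum_jE\zeta_j^2\le v$. Then $|\sum_j\zeta_j|\le\sqrt{2vx}+Mx$ with probability at least $1-2e^{-x}$. We always take $x=5\log n$.
- *Donsker's theorem in the plane* [van der Vaart and Wellner (1996), Example 2.1.3]. The empirical process of an i.i.d. sample in $\mathbb R^2$, indexed by rectangles, converges weakly to a tight centered Gaussian process.

Five lemmas are proved in Appendix B. Lemma B.1 counts points in rectangles and Lemma B.2 describes the weights. Lemma B.3 expands the estimated distribution functions, Lemma B.4 inverts them, and Lemma B.5 is the cell argument.

**Rates.** Write $h=h_n$ and

$$r=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad \ell=hr^{1/3},\qquad \eta=r^{4/3}+rh+h^{(p+1)\wedge m}+d_n^{\,p_\omega\wedge m}+b_n^2.$$

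By (BW), $h$ and $d_n$ are bounded by a negative power of $n$. Also $\sqrt n\,r^{4/3}=((\log n)^4/(nh^4))^{1/6}$ and $\sqrt n\,rh=(h\log n)^{1/2}$. Hence

$$\eta=o(n^{-1/2}),\qquad (h+d_n)\log n\to0. \tag{A.1}$$

**Conventions.** Let $\hat F_{X,n}$ be the empirical distribution function of the covariates. With probability tending to one,

$$\|\hat F_{X,n}-F_X\|_\infty\le(\log n/n)^{1/2}\le h^2\wedge\ell. \tag{A.2}$$

The second inequality holds for large $n$, since then $nh^4\ge\log n$ and $r^{4/3}\le h$. We condition on a design satisfying (A.2). In particular, an interval of length $L\ge\ell$ contains $O(nL)$ design points.

Lemma B.1 and Lemma B.3(c) hold on an event of conditional probability $1-O(1/n)$, and we argue on that event. All bounds $O(\cdot)$, $o(\cdot)$ and generic constants $C$ are non-random. They hold for large $n$, uniformly in the design and in all free variables.

We call a possibly random function $a=a_n$ on an interval *regular* if

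$$a(x)=O(r)\qquad\text{and}\qquad a(x)-a(x')=O(\eta)\quad\text{whenever }|x-x'|\le\ell.$$

Regularity is preserved under sums, addition of $O(\eta)$ terms, and multiplication by a fixed Lipschitz function. This follows from $\eta=O(r)$ and $r\ell\le\eta$.

**Location and scale together.** We treat the following two cases in parallel.

| | $Z$ | $\theta$ | $\alpha$ | $\Lambda(u)$ | $\lambda=\Lambda'(0)$ | $G_Z$ | $d_Z$ |
|---|---|---|---|---|---|---|---|
| location | $Y$ | $q_\tau$ | $\tau$ | $F_\varepsilon(u)-\tau$ | $f_\varepsilon(0)$ | $G$ | $d_n$ |
| scale | $\lvert e\rvert$ | $s$ | $1/2$ | $F_{\lvert\varepsilon\rvert}(1+u)-1/2$ | $f_{\lvert\varepsilon\rvert}(1)$ | $G_s$ | $0$ |

In both cases $F_Z(y|x)=\alpha+\Lambda((y-\theta(x))/s(x))$. The function $\Lambda$ is nondecreasing and twice continuously differentiable near zero, with $\Lambda(0)=0$ and $\lambda>0$. Therefore

$$\rho(x,y):=1\wedge|y-\theta(x)|\le C\,|F_Z(y|x)-\alpha|. \tag{A.3}$$

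For $y=\theta(x')$ we have $\alpha=F_Z(y|x')$, so the right side is $O(|x-x'|)$ by assumption (A3). Thus $\theta$ is Lipschitz. Finally, put

$$\tilde F_Z(y|x)=\sum_jW_j(x)\int I\{Z_j\le y-d_Zv\}\,\omega(v)\,dv.$$

Then $\tilde F_Y=\hat F_Y$, while $\tilde F_{|e|}$ is $\hat F_{|e|}$ with the true $q_\tau$ in place of $\hat q_\tau$.

**Proof of Theorem 3.1.** Let $a_1=(\hat q_\tau-q_\tau)/s$ and $a_2=(\hat s-s)/s$. Lemma B.3 provides regular functions $\Delta_Z$ on $[h,1-h]$ such that, for $x\in[h,1-h]$, $y\in\mathbb R$ and $t\in[2h,1-2h]$,

$$\tilde F_Z(y|x)=F_Z(y|x)+\Delta_Z(x)+O\big(\eta+r\sqrt{\rho(x,y)}\big), \tag{A.4}$$

$$\sum_{i\in\mathcal N_t}\Delta_Z(X_i)=\sum_{i\in\mathcal N_t}\big(I\{Z_i\le\theta(X_i)\}-\alpha\big)+o(\sqrt n). \tag{A.5}$$

*Step 1: the location.* By (A.4) and Lemma B.4, $a_1=-\Delta_Y/f_\varepsilon(0)+O(\eta)$ on $[h,1-h]$. So $a_1$ is regular there, and (A.5) gives

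$$\sum_{i\in\mathcal N_t}a_1(X_i)=-\frac1{f_\varepsilon(0)}\sum_{i\in\mathcal N_t}\big(I\{\varepsilon_i\le0\}-\tau\big)+o(\sqrt n). \tag{A.6}$$

*Step 2: the scale.* Let $x\in[2h,1-2h]$, so that only points $X_j\in[h,1-h]$ carry weight. For $y\ge0$,

$$I\{|Y_j-\hat q_\tau(X_j)|\le y\}=I\{e_j\le y+(sa_1)(X_j)\}-I\{e_j<-y+(sa_1)(X_j)\}.$$

Apply Lemma B.5, with the regular shift $sa_1$, to both indicators, and insert the weights by Lemma B.2(b). Since $s(x)f_e(y|x)=f_\varepsilon(y/s(x))$, this yields

$$\hat F_{|e|}(y|x)-\tilde F_{|e|}(y|x)=\sum_jW_j(x)\Big[f_\varepsilon\Big(\frac y{s(X_j)}\Big)-f_\varepsilon\Big(\frac{-y}{s(X_j)}\Big)\Big]a_1(X_j)+O(\eta).$$

The density $f_\varepsilon$ is bounded and Lipschitz, so the bracket is $\gamma+O(h+\rho(x,y))$ when $|X_j-x|\le h$. With $\bar a_1(x)=\sum_jW_j(x)a_1(X_j)$, we obtain from (A.4)

$$\hat F_{|e|}(y|x)=F_{|e|}(y|x)+\Delta_{|e|}(x)+\gamma\bar a_1(x)+O\big(\eta+r\sqrt{\rho(x,y)}\big).$$

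By Lemma B.2(b), $\bar a_1=O(r)$ and $\bar a_1'=O(r/h)$. As $r\ell/h=r^{4/3}$, the function $\bar a_1$ is regular. The last display also holds for $y<0$, where both distribution functions vanish and $\rho$ is bounded away from zero. Lemma B.4 now gives

$$a_2=-\frac{\Delta_{|e|}+\gamma\bar a_1}{f_{|\varepsilon|}(1)}+O(\eta),$$

so $a_2$ is regular on $[2h,1-2h]$. By Lemma B.2(c), the sums of $\bar a_1(X_i)$ and of $a_1(X_i)$ over $\mathcal N_t$ differ by $O(nhr)=o(\sqrt n)$. Together with (A.5), this shows

$$\sum_{i\in\mathcal N_t}a_2(X_i)=-\frac1{f_{|\varepsilon|}(1)}\sum_{i\in\mathcal N_t}\Big(I\{|\varepsilon_i|\le1\}-\tfrac12+\gamma a_1(X_i)\Big)+o(\sqrt n). \tag{A.7}$$

*Step 3: the residuals.* Since $\hat s=s(1+a_2)>0$, we have $\hat\varepsilon_i\le y$ if and only if $\varepsilon_i\le y+a_1(X_i)+ya_2(X_i)$. Apply Lemma B.5, and then (A.6) and (A.7). Because $(1+|y|)f_\varepsilon(y)$ is bounded,

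$$
\begin{aligned}
L_n(t,y)&:=\frac1{\sqrt n}\sum_{i\in\mathcal N_t}\big(I\{\hat\varepsilon_i\le y\}-F_\varepsilon(y)\big)\\
&=\frac1{\sqrt n}\sum_{i\in\mathcal N_t}\Big(I\{\varepsilon_i\le y\}-F_\varepsilon(y)+f_\varepsilon(y)\big(a_1(X_i)+ya_2(X_i)\big)\Big)+o(1)\\
&=\frac1{\sqrt n}\sum_{i\in\mathcal N_t}g(\varepsilon_i,y)+o(1).
\end{aligned}\tag{A.8}
$$

*Step 4: the independence process.* Let $B_n(t,y)=n^{-1/2}\sum_{i=1}^ng(\varepsilon_i,y)I\{X_i\le t\}$. Since $\phi$ and $\psi$ are bounded, Lemma B.1 gives

$$B_n(t,y)-B_n(t',y)=O\big(\sqrt{h\log n}\big)=o(1)\qquad\text{for }|t-t'|\le2h. \tag{A.9}$$

We now drop the conditioning, so that the remainders become $o_P(1)$. Each summand of $B_n$ is centered and is a linear combination, with bounded coefficients, of four indicators of rectangles in $(X_i,\varepsilon_i)$. Thus $B_n$ is a bounded linear image of the empirical process in Donsker's theorem. It converges weakly to a tight centered Gaussian process, and in particular $\sup|B_n|=O_P(1)$.

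By (A.2), $N/n=1+o_P(1)$ and $|\mathcal N_t|/N=F_X(t)+o_P(1)$ uniformly. Using (A.8), (A.9) and $B_n(0,\cdot)=0$ a.s., we get for $t\in[2h,1-2h]$

$$S_n(t,y)=\frac nN\Big(L_n(t,y)-\frac{|\mathcal N_t|}NL_n(1-2h,y)\Big)=B_n(t,y)-F_X(t)B_n(1,y)+o_P(1).$$

For the remaining $t$, the process $S_n$ vanishes and the right side is $o_P(1)$ by (A.9). This proves (3.1).

Weak convergence follows from the continuous mapping theorem. The covariance of the limit is that of one summand in (3.1), and it factorizes because $X_1$ and $\varepsilon_1$ are independent. □

## Appendix B. Technical results

The conventions of Appendix A remain in force. Probabilities and expectations in the lemmas are conditional on the design, and $J$ denotes a subinterval of $[0,1]$ of length $|J|$.

**Lemma B.1** *Let $Z$ be one of $Y,e,|e|,\varepsilon$, and put $\mu_J(B)=\sum_{X_j\in J}P(Z_j\in B\mid X_j)$. With probability at least $1-2/n$, simultaneously for all intervals $J$ and $B\subset\mathbb R$,*

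$$\Big|\sum_{X_j\in J}I\{Z_j\in B\}-\mu_J(B)\Big|\le C\Big(\sqrt{\mu_J(B)\log n}+\log n\Big).$$

**Proof.** The measure $\mu_{[0,1]}$ has mass $n$ and no atoms. Split $\mathbb R$ into $n$ intervals of mass one. There are at most $n^2$ nonempty unions $B$ of consecutive pieces, and at most $n^2$ nonempty sets $\{j:X_j\in J\}$. Bernstein's inequality and a union bound give the claim for these $n^4$ pairs.

Any interval $B$ satisfies $B_-\subset B\subset B_+$ for two such unions, possibly empty, with $\mu_J(B_+\setminus B_-)\le2$. The claim for $B$ follows by monotonicity. □

**Lemma B.2** *Let $x\in[h,1-h]$ and $t\in[2h,1-2h]$.*

*(a) We have $|W_j(x)|\le C(nh)^{-1}I\{|X_j-x|\le h\}$. Moreover, $\sum_jW_j(x)\pi(X_j)=\pi(x)$ for every polynomial $\pi$ of degree at most $p$.*

*(b) For $k=0,1$ and arbitrary real numbers $\zeta_j$,*

$$\Big|\sum_jW_j^{(k)}(x)\zeta_j\Big|\le\frac C{nh^{1+k}}\max_{J\subset[x-h,x+h]}\Big|\sum_{X_j\in J}\zeta_j\Big|.$$

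*(c) The sums $\bar W_j(t)=\sum_{i\in\mathcal N_t}W_j(X_i)$ satisfy $\sum_j|\bar W_j(t)-I\{j\in\mathcal N_t\}|=O(nh)$.*

**Proof.** For continuously differentiable $\varphi$ with compact support, (A.2) and integration by parts give

$$\Big|\int\varphi\,d(\hat F_{X,n}-F_X)\Big|\le h^2\int|\varphi'|. \tag{B.1}$$

The matrix $M=\int KUU^t$ is positive definite. By (B.1) and assumption (A1), $M_n(x)=f_X(x)M+O(h)$, and hence $M_n(x)^{-1}=M^{-1}/f_X(x)+O(h)$. Also $M_n'(x)=O(1/h)$, because the window contains $O(nh)$ points. Differentiating (2.2), we obtain

$$|\partial_x^k\partial_z^lw(x,z)|\le\frac C{nh^{1+k+l}}I\{|x-z|\le h\},\qquad k,l\in\{0,1\}. \tag{B.2}$$

Part (a) follows from (B.2) and the identity $\sum_jW_j(x)U((x-X_j)/h)^t=U(0)^t$. Part (b) follows from (B.2) and

$$\sum_jW_j^{(k)}(x)\zeta_j=\int_{x-h}^{x+h}\partial_z\partial_x^kw(x,z)\sum_{z\le X_j\le x+h}\zeta_j\;dz.$$

For (c), first let $X_j\in[3h,t-h]$. Then $w(\cdot,X_j)$ vanishes outside $(2h,t)$, and (B.1) and (B.2) give

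$$\bar W_j(t)=n\int w(x,X_j)f_X(x)\,dx+O(h)=U(0)^tM^{-1}\int KU+O(h)=1+O(h),$$

since $\int KU=MU(0)$. If $X_j>t+h$, both $\bar W_j(t)$ and the indicator vanish. Only $O(nh)$ indices remain, and each contributes $O(1)$ by (a). □

**Lemma B.3** *For $Z=Y$ and for $Z=|e|$ there is a function $\Delta_Z$ on $[h,1-h]$ such that (a) the expansion (A.4) holds, (b) $\Delta_Z$ is regular, and (c) the relation (A.5) holds with probability $1-O(1/n)$.*

**Proof.** Define

$$\xi_j(y)=I\{Z_j\le y\}-F_Z(y|X_j),\qquad \bar\xi_j(y)=\int\xi_j(y-d_Zv)\,\omega(v)\,dv,$$

$$R(x,y)=\sum_jW_j(x)\bar\xi_j(y),\qquad \Delta_Z(x)=R(x,\theta(x)).$$

The conditional densities of $Z$ are bounded, so $\mu_J(B)\le Cnh\,(1\wedge|B|)$ when $|J|\le2h$. Apply Lemma B.1 to half-lines and to intervals of length $|y-y'|$. Then use Lemma B.2(b) and integrate against $\omega$. Since $\log n=nhr^2$, the result is

$$R=O(r),\qquad \partial_xR=O(r/h),\qquad R(x,y)-R(x,y')=O\big(r\sqrt{1\wedge|y-y'|}+r^2\big). \tag{B.3}$$

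(a) Expand $F_Z(y|X_j)$ around $X_j=x$ and use Lemma B.2(a). For $Z=|e|$, assumption (A3) applies because $F_{|e|}(y|x)=(F_e(y|x)-F_e(-y|x))I\{y\ge0\}$. For $Z=Y$, expand also in $y$ and use (K2). This gives

$$\tilde F_Z(y|x)=F_Z(y|x)+R(x,y)+O\big(h^{(p+1)\wedge m}+d_n^{\,p_\omega\wedge m}\big).$$

Now (A.4) follows from (B.3) with $y'=\theta(x)$.

(b) By (B.3), $\Delta_Z=O(r)$. For $|x-x'|\le\ell$, the Lipschitz property of $\theta$ and (B.3) give

$$\Delta_Z(x)-\Delta_Z(x')=O\big(r\ell/h+r\sqrt\ell+r^2\big).$$

This is $O(\eta)$, because $r\ell/h=r^{4/3}$ and $r\sqrt\ell=(rh\cdot r^{4/3})^{1/2}$.

(c) The difference of the two sums in (A.5) equals $\sum_j\zeta_j$, where

$$\zeta_j=\sum_{i\in\mathcal N_t}W_j(X_i)\big[\bar\xi_j(\theta(X_i))-\xi_j(\theta(X_j))\big]+\big(\bar W_j(t)-I\{j\in\mathcal N_t\}\big)\xi_j(\theta(X_j)).$$

Given the design, $\zeta_j$ depends only on $Z_j$. The $\zeta_j$ are therefore independent. They are centered, and they are bounded by Lemma B.2(a).

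We have $E|\xi_j(y)-\xi_j(y')|\le C|y-y'|$. So the bracket has absolute mean $O(h+d_n)$ whenever $W_j(X_i)\ne0$. With Lemma B.2(a) and (c),

$$\sum_jE\zeta_j^2\le C\sum_jE|\zeta_j|=O(n(h+d_n)).$$

There are at most $n+1$ different sets $\mathcal N_t$. By Bernstein's inequality, with probability $1-O(1/n)$ we have for all $t$

$$\sum_j\zeta_j=O\Big(\sqrt{n(h+d_n)\log n}+\log n\Big),$$

which is $o(\sqrt n)$ by (A.1). □

**Lemma B.4** *Let $Z=Y$ or $Z=|e|$. Suppose that, for $x$ in a subset of $[0,1]$ and all $y\in\mathbb R$, measurable functions $F(\cdot|x)$ satisfy*

$$F(y|x)=F_Z(y|x)+D(x)+O\big(\eta+r\sqrt{\rho(x,y)}\big),\qquad D(x)=O(r).$$

*Then, for these $x$,*

$$Q_{G_Z,\alpha}(F(\cdot|x))=\theta(x)-s(x)D(x)/\lambda+O(\eta).$$

**Proof.** We suppress $x$ and write $G$ for $G_Z$. Put $u=u(y)=F_Z(y|x)-\alpha\in[-1,1]$. By (A.3) and Young's inequality with exponents $4/3$ and $4$, we have $Cr\sqrt\rho\le C'r^{4/3}+u^2/2$. Hence

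$$|F(y)-\alpha-D-u|\le C\eta+u^2/2\qquad\text{for all }y. \tag{B.4}$$

For $|u|\le1$ and real $z$,

$$u-u^2/2\le z\quad\Longrightarrow\quad u\le z+2z^2. \tag{B.5}$$

To see this, we may assume $u>z$. If $u\le0$, then $|u|\le|z|$. If $u>0$, then $u/2\le u-u^2/2\le z$. In both cases $u^2/2\le2z^2$.

For real $v$ let $z_\pm=v-D\pm C\eta$. Combining (B.4) with (B.5), applied to $(u,z_+)$ and to $(-u,-z_-)$, gives

$$\{y:u(y)<z_--2z_-^2\}\subset\{y:F(y)\le\alpha+v\}\subset\{y:u(y)\le z_++2z_+^2\}.$$

The two outer sets have $G$-measure

$$G(\theta)+G'(\theta)\,s\,z_\pm/\lambda+O(z_\pm^2).$$

Indeed, if $|z_\pm|$ is below a small constant, the set is a half-line with endpoint $\theta+s\Lambda^{-1}(z_\pm\pm2z_\pm^2)$, and this is Taylor's formula. Otherwise it holds because the measure lies in $[0,1]$. As $D^2=O(\eta)$, we conclude that for all real $v$

$$G\{y:F(y)\le\alpha+v\}=G(\theta)+G'(\theta)\,s\,(v-D)/\lambda+O(\eta+v^2).$$

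Insert this into the second form of (2.3). By (K3), the integral there equals $G(\theta)-G'(\theta)sD/\lambda+O(\eta)$. A Taylor expansion of $G^{-1}$ completes the proof. The constants are uniform in $x$ by (K4) and compactness of $\theta([0,1])$. □

**Lemma B.5** *Let $Z=\varepsilon$ or $Z=e$. Let $a$ and $\tilde a$ be regular on an interval $J_0$, and put $\delta_y=a+y\tilde a$. Then, for all $J\subset J_0$ and $y\in\mathbb R$,*

$$\sum_{X_j\in J}\Big(I\{Z_j\le y+\delta_y(X_j)\}-I\{Z_j\le y\}-f_Z(y|X_j)\delta_y(X_j)\Big)=O\big(n\eta(|J|+\ell)\big). \tag{B.6}$$

*The same holds with strict inequalities in both indicators.*

**Proof.** Split $J$ into at most $1+|J|/\ell$ cells of length at most $\ell$. It suffices to prove the bound $O(n\ell\eta)$ for one cell, so assume $|J|\le\ell$.

By assumptions (A2) and (A4), the functions $(1+|y|)f_Z(y|x)$ and $(1+|y|)^2\partial_yf_Z(y|x)$ are bounded. Since $\delta_y=O(r(1+|y|))$, every $y'$ between $y$ and $y+\delta_y$ satisfies $1+|y'|\ge(1+|y|)/2$. Taylor's formula and regularity therefore give, for $x,x'\in J$,

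$$
\begin{aligned}
F_Z(y+\delta_y(x')|x)-F_Z(y|x)&=f_Z(y|x)\delta_y(x')+O(r^2)\\
&=f_Z(y|x)\delta_y(x)+O(\eta)=O(r).
\end{aligned}\tag{B.7}
$$

Fix $x'\in J$, and replace $\delta_y(X_j)$ by $\delta_y(x')$ in the first indicator in (B.6). The difference of the two indicators becomes $\pm I\{Z_j\in B\}$, where $B$ is an interval with endpoints $y$ and $y+\delta_y(x')$. Neither $B$ nor the sign depends on $j$.

By (B.7), $\mu_J(B)=O(n\ell r)$. By Lemma B.1 and (B.7), the modified sum is

$$O\Big(\sqrt{n\ell r\log n}+\log n+n\ell\eta\Big)=O(n\ell\eta),$$

where we used $\log n=n\ell r^{5/3}$. Finally, take for $x'$ the design points in $J$ at which $\delta_y$ is largest and smallest. The two modified sums enclose the sum in (B.6). The argument is identical for strict inequalities. □

The last remark justifies Remark 2.2 and is not used in the proof of the theorem.

**Remark B.6** Let $\tau=1/2$, let $X$ be uniform, and let $Y=X-\frac12+e$ with $e$ standard logistic and independent of $X$. Take $G=G_s$ to be the logistic distribution function and $\kappa$ the Cauchy density. Choose the other kernels and the bandwidths as in BNV, so that $r=o(b_n)$. All assumptions listed in their Section 2 then hold.

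Put $\Gamma_x(u)=G\{y:F_Y(y|x)\le\frac12+u\}$. For $|u|<\frac12$ this equals $G(x-\frac12+G^{-1}(\frac12+u))$, and $\Gamma_x$ is Lipschitz on $\mathbb R$, uniformly in $x$. Lemma B.3 does not involve $\kappa$ and gives $\hat F_Y=F_Y+O(r)$. Hence

$$G(\hat q_\tau(x))-G(q_\tau(x))=\int_0^\infty\big[\Gamma_x(b_nv)+\Gamma_x(-b_nv)-2\Gamma_x(0)\big]\kappa(v)\,dv+O(r).$$

For $x<\frac12$ the bracket is nonnegative, because $G'$ is symmetric and unimodal. It equals $1-2G(x-\frac12)$ on $\{v\ge1/(2b_n)\}$, a set of $\kappa$-mass of order $b_n$. Thus, for some $c>0$,

$$\hat q_\tau(x)-q_\tau(x)\ge c\,b_n(\tfrac12-x)-Cr\qquad(x<\tfrac12).$$

In the same way, $\hat q_\tau(x)-q_\tau(x)\le-c\,b_n(x-\frac12)+Cr$ for $x>\frac12$.

The integral tends to zero uniformly, so $\hat q_\tau$ is still uniformly consistent. By Lemmas B.1–B.3 so is $\hat F_{|e|}$, and by (2.3) so is $\hat s$. In particular $\hat s>0$, and $\hat\varepsilon_i\le0$ means $e_i\le\hat q_\tau(X_i)-q_\tau(X_i)$.

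Now apply Chebyshev's inequality to the counts obtained from the two deterministic bounds above. There is a $c'>0$ such that, with probability tending to one, the proportion of nonpositive residuals is at least $\frac12+c'b_n$ on $(2h,\frac12]$ and at most $\frac12-c'b_n$ on $(\frac12,1-2h]$. Since $\sqrt n\,b_n\to\infty$, it follows that $S_n(\frac12,0)\to\infty$ in probability. ∎
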